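# Consistency of Bayesian Spanning Forest Clustering: A Short Proof by Cutting and Linking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian spanning forest model clusters data without specifying a distribution for each cluster. Zheng, Duan and Roy proved that its posterior concentrates on the true partition under an asymptotic separation condition, even when the model is misspecified. Their proof compares Laplacian determinants and then sums over all partitions. We give a short proof that works with the latent forest. A forest with the wrong partition has either an edge between two true clusters or two roots in one true cluster. Cutting the edge, or linking the roots, is an injection with an explicit effect on the posterior weight, and a union bound over pairs of nodes finishes the proof. The argument uses no linear algebra and no outside result. It also proves more: polynomial separation replaces exponential separation, the number of clusters is unrestricted, and the kernel need not be symmetric.

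**Keywords:** Clustering consistency; Misclassification rate; Model misspecification; Rooted spanning forest; Union bound

## 1. Introduction

Bayesian clustering produces a posterior distribution over the ways of dividing a sample into groups. A basic requirement is that this distribution settle on the right division as the sample grows. For mixture models the requirement is delicate. Dirichlet and Pitman–Yor process mixtures with fixed hyperparameters can be inconsistent for the number of clusters (Miller and Harrison, 2013, 2014). So can finite mixtures whose components are slightly misspecified (Cai, Campbell and Broderick, 2021).

The Bayesian spanning forest (BSF) model of Duan and Roy (2024) avoids component distributions by generating each cluster along a latent tree. Those authors studied consistency for data generated by the model itself. Zheng, Duan and Roy (2024), cited below as ZDR, removed this restriction. Their main result, Theorem 3.4, gives consistency under any data-generating law for which a separation condition holds with probability tending to one.

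The proof in ZDR is the only earlier one we know. It first integrates out the trees by the matrix-tree theorem. A candidate partition is then compared with the truth through their common refinement, using two bounds on ratios of determinants and Weyl's eigenvalue inequality. Finally, the comparisons are summed separately over partitions with too few, the right number of, and too many clusters. That last step pays a factor $K^n$ for the partitions with $K$ clusters. This is why the theorem asks for exponential separation and for $o(\sqrt n)$ true clusters.

This article keeps the trees. An error in the partition is then always witnessed by one pair of nodes, so there are fewer than $n^2$ events to control. There are three contributions.

1. We prove the main theorem of ZDR by two one-edge modifications and a union bound.
2. The same argument gives a finite-sample bound, and hence consistency under weaker hypotheses.
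3. Composing the two modifications improves the misclassification bound of ZDR for a known number of clusters.

The devices we use are familiar elsewhere. Bounding the probability of a defect by an injection that removes it goes back to Peierls (1936). In Bayesian model selection, Zhou and Chang (2021, Theorem 1), building on Yang, Wainwright and Jordan (2016), deduce posterior concentration when every wrong model has a much more probable neighbor. Our argument applies that idea to latent forests, with a set of correct forests in place of a single true model. Deleting an edge and attaching a root are standard operations on rooted forests; see Pitman (1999) and Le Jan (2025).

For a constant root kernel, and apart from a factor that counts cluster labelings, the BSF posterior is the loop-erased partitioning measure studied by Avena et al. (2019) and by Avena, Driessen and Koperberg (2021). They prove community detection results for particular weighted graphs by analyzing two-point correlations. We use none of these results. The complete proof of the main theorem consists of formula (2), the proof of Theorem 3.3, and Section 5.1.

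## 2. Graphical model-based clustering

We fix notation, recall the model, and write its posterior in terms of parent maps.

### 2.1. Notation

Let $[n]=\{1,\dots,n\}$, and let $y^{(n)}=(y_1,\dots,y_n)$ be the data. A clustering is an ordered partition $\mathcal V_n=(V_1,\dots,V_K)$ of $[n]$ into nonempty sets. We write $\mathcal V_n\sim\mathcal V_n'$ when two clusterings differ only in the order of their sets.

### 2.2. Clustering with a disjoint union of trees

In the BSF model, each cluster $V_k$ carries a spanning tree with root $k^*$ and edge set $E_k$. Here $(i,j)\in E_k$ means that $j$ is the parent of $i$. The prior mass of a configuration with $K$ clusters is proportional to $\lambda_n^K$, where $\lambda_n>0$. Given a root kernel $r>0$ and a leaf kernel $f\ge0$, both of which may depend on $n$, the posterior mass of the configuration is proportional to

$$
\lambda_n^K\prod_{k=1}^K\Big[r(y_{k^*})\prod_{(i,j)\in E_k}f(y_i\mid y_j;\theta_n)\Big]. \tag{1}
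$$

ZDR take $f$ to be symmetric. We do not need this.

### 2.3. Posterior of the latent forest

Encode a rooted spanning forest by its parent map $F:[n]\to\{0,1,\dots,n\}$, with the usual convention that $F(i)=0$ when $i$ is a root. A map encodes a forest exactly when every path $i\to F(i)\to F(F(i))\to\cdots$ reaches $0$. Let $K(F)$ be the number of roots, and set

$$
w_{i0}=\lambda_n r(y_i),\qquad w_{ij}=f(y_i\mid y_j;\theta_n)\quad(i,j\in[n],\ i\ne j).
$$

The trees of $F$ can be ordered in $K(F)!$ ways, each with the same value of (1). Hence

$$
\Pi(F\mid y^{(n)})\ \propto\ K(F)!\,\prod_{i=1}^n w_{i,F(i)}. \tag{2}
$$

The normalizing constant is positive, because the forest with no edges has positive weight. Up to order, $\mathcal V_n$ is the partition of $[n]$ into the trees of $F$. Its law under (2) is the integrated posterior $\Pi$ of ZDR (Section 2.3), including their factor $K!$.

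## 3. Problem setup and main results

### 3.1. Label oracle

For each $n$, fix a true, or oracle, partition $\mathcal V_n^0$ of $[n]$ with $K_{0,n}$ clusters, and let $P_0^{(n)}$ be the law of $y^{(n)}$. This law is arbitrary, so the observations may be dependent. No relation between different sample sizes is required.

For nodes, $i\sim j$ means that $i$ and $j$ lie in the same oracle cluster. Sums, maxima and minima indexed by $i\sim j$ or $i\not\sim j$ run over ordered pairs of distinct nodes of $[n]$. The posterior probability of a wrong clustering is

$$
Z_n=\Pi(\mathcal V_n\not\sim\mathcal V_n^0\mid y^{(n)}).
$$

### 3.2. Main results

**Definition 3.1 (Clustering consistency).** The posterior is *consistent* if $\mathbb E_{P_0^{(n)}}[Z_n]\to0$. Since $0\le Z_n\le1$, this is equivalent to $Z_n\to0$ in $P_0^{(n)}$-probability.

We keep the assumption of ZDR on the root kernel.

**Assumption 1.** For some positive sequence $\delta_n$ and constants $C_1,C_2>0$, we have $C_1\delta_n\le r(y_i)\le C_2\delta_n$ for all $i\in[n]$ once $n$ is large enough.

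Separation is measured by

$$
\varepsilon_n=\max_{i\not\sim j}w_{ij},\qquad \gamma_n=\min_{i\sim j}w_{ij},
$$

with $\max\emptyset=0$, $\min\emptyset=\infty$, $1/0=\infty$ and $1/\infty=0$. For positive constants $\phi=(c_1,c_2,\iota_1,\iota_2)$, the separation event of ZDR is

$$
\mathcal D_\phi^{(n)}=\Big\{y^{(n)}:\ \frac{\varepsilon_n}{\delta_n\lambda_n}\le c_1(K_{0,n}-1+\iota_1)^{-n},\quad \frac{\delta_n\lambda_n}{\gamma_n}\le c_2(K_{0,n}+1+\iota_2)^{-n}\Big\}.
$$

The theorem rests on one deterministic inequality, proved in Section 5.1.

**Lemma 3.2.** *For every $n$ and every data set with $\gamma_n>0$,*

$$
Z_n\ \le\ \sum_{i\not\sim j}\frac{w_{ij}}{w_{i0}}\ +\ n\sum_{i\sim j}\frac{w_{i0}}{w_{ij}}. \tag{3}
$$

**Theorem 3.3 (General clustering consistency).** *Under Assumption 1, $\mathbb E_{P_0^{(n)}}[Z_n]\to0$ if either of the following holds.*

*(a) For some fixed $\phi$, $P_0^{(n)}(y^{(n)}\notin\mathcal D_\phi^{(n)})\to0$.*

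*(b) In $P_0^{(n)}$-probability,*

$$
R_n:=n^2\,\frac{\varepsilon_n}{\delta_n\lambda_n}+n^3\,\frac{\delta_n\lambda_n}{\gamma_n}\ \longrightarrow\ 0.
$$

*Proof of Theorem 3.3.* Each sum in (3) has at most $n^2$ terms, and $C_1\delta_n\lambda_n\le w_{i0}\le C_2\delta_n\lambda_n$ for large $n$. Thus $Z_n\le\max(C_1^{-1},C_2)\,R_n$, a bound that holds trivially when $\gamma_n=0$. So (b) gives $Z_n\to0$ in probability, and hence in mean.

It remains to see that (a) implies (b). Either $K_{0,n}=1$ and $\varepsilon_n=0$, or $K_{0,n}-1+\iota_1\ge1+\iota_1$. In both cases, on $\mathcal D_\phi^{(n)}$,

$$
R_n\le c_1n^2(1+\iota_1)^{-n}+c_2n^3\,2^{-n}.
$$

The right side is nonrandom and tends to zero. $\square$

**Remark 1.** Part (a) is Theorem 3.4 of ZDR, without their Assumption 2 that $K_{0,n}=o(\sqrt n)$. Part (b) shows that the two ratios in $\mathcal D_\phi^{(n)}$ need only be $o(n^{-2})$ and $o(n^{-3})$, whatever the number of clusters.

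### 3.3. Gaussian-BSF

Suppose that $w_{ij}=\zeta(\sigma_n)\exp\{-d_{ij}^2/(2\sigma_n^2)\}$, where $d_{ij}$ is the distance between $y_i$ and $y_j$ and $\zeta(\sigma_n)$ is a normalizing constant. Put

$$
\tau_n=2\sigma_n^2\log\frac{\zeta(\sigma_n)}{\delta_n\lambda_n},\qquad a_n=\tau_n+8\sigma_n^2\log n,\qquad b_n=\tau_n-8\sigma_n^2\log n.
$$

**Corollary 3.4.** *Under Assumption 1, the Gaussian-BSF posterior is consistent if*

$$
\max_{i\not\sim j}P_0^{(n)}(d_{ij}^2<a_n)=o(n^{-2})\quad\text{and}\quad\max_{i\sim j}P_0^{(n)}(d_{ij}^2>b_n)=o(n^{-2}).
$$

*Proof.* By a union bound, with probability tending to one, $d_{ij}^2\ge a_n$ for all $i\not\sim j$ and $d_{ij}^2\le b_n$ for all $i\sim j$. We have $w_{ij}/(\delta_n\lambda_n)=\exp\{(\tau_n-d_{ij}^2)/(2\sigma_n^2)\}$. So on this event both $\varepsilon_n/(\delta_n\lambda_n)$ and $\delta_n\lambda_n/\gamma_n$ are at most $n^{-4}$, and $R_n\le2/n$. Apply Theorem 3.3(b). $\square$

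**Remark 2.** This contains Theorem 3.5 of ZDR, where the margins around $\tau_n$ are of order at least $\sigma_n^2n$.

### 3.4. Misclassification rate with known $K_{0,n}$

When $K_{0,n}$ is known, the posterior is conditioned on $K=K_{0,n}$. Let $d_H(\mathcal V_n,\mathcal V_n^0)$ be the number of misclassified nodes, minimized over relabelings.

**Lemma 3.5.** *Under Assumption 1, for large $n$ and whenever $\gamma_n>0$,*

$$
\mathbb E\big[d_H(\mathcal V_n,\mathcal V_n^0)\mid y^{(n)},K=K_{0,n}\big]\le\frac{C_2}{C_1}\,n^4\,\frac{\varepsilon_n}{\gamma_n}.
$$

The corresponding bound in ZDR (Lemma 3.6) has $(K_{0,n}+1)^n$ in place of $n^4$. The proof is in Section 5.2.

## 4. A concrete example

Let the $y_i$ be independent, with $y_i\sim\mathrm N(\mu_k,1)$ in the $k$th oracle cluster. The means may depend on $n$, and those of different clusters are at least $9\sqrt{\log n}$ apart. The number and sizes of the clusters are arbitrary. Fit the Gaussian-BSF model with

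$$
r\equiv\delta_n=1,\qquad\sigma_n=1,\qquad\lambda_n=n^{-9}.
$$

Then $a_n=26\log n-\log(2\pi)$ and $b_n=10\log n-\log(2\pi)$.

The difference $y_i-y_j$ has variance $2$, so it lies within $3\sqrt{\log n}$ of its mean except with probability at most $2n^{-9/4}$. When it does, and $n\ge7$, we have $d_{ij}^2\le9\log n\le b_n$ if $i\sim j$, and $d_{ij}^2\ge36\log n\ge a_n$ if $i\not\sim j$. Corollary 3.4 gives consistency.

**Remark 3.** These hyperparameters do not depend on $K_{0,n}$. The case $K_{0,n}=1$ is the example of Miller and Harrison (2013), for which ZDR take $\lambda_n\asymp3^{-n}$. If some oracle cluster has two points, then $\delta_n\lambda_n/\gamma_n\ge n^{-9}$, so $\mathcal D_\phi^{(n)}$ is empty for large $n$. Condition (b) of Theorem 3.3 is therefore strictly weaker than condition (a).

## 5. Proofs and useful techniques

In this section the data are fixed, and $\Pi(\cdot)$ stands for the posterior (2).

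### 5.1. Cutting and linking

*Proof of Lemma 3.2.* For distinct nodes $i$ and $j$, define the sets of forests

$$
A_{ij}=\{F:F(i)=j\}\quad\text{if }i\not\sim j,\qquad\quad B_{ij}=\{F:F(i)=F(j)=0\}\quad\text{if }i\sim j.
$$

If $F$ is in no $A_{ij}$, then each tree lies inside one oracle cluster, so each oracle cluster is a union of trees. If $F$ is also in no $B_{ij}$, then each oracle cluster has only one root, so it is a single tree. Therefore

$$
Z_n\le\sum_{i\not\sim j}\Pi(A_{ij})+\sum_{i\sim j}\Pi(B_{ij}). \tag{4}
$$

*Cutting.* Given $F\in A_{ij}$, change the parent of $i$ from $j$ to $0$. This deletes an edge, so the result $F'$ is a forest with one more root. By (2),

$$
\Pi(F)=\frac1{K(F)+1}\,\frac{w_{ij}}{w_{i0}}\,\Pi(F'). \tag{5}
$$

*Linking.* Given $F\in B_{ij}$, change the parent of $i$ from $0$ to $j$. Paths that ended with $i\to0$ now end with $i\to j\to0$, and other paths are unchanged. So the result $F'$ is a forest with one root fewer. By (2),

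$$
\Pi(F)=K(F)\,\frac{w_{i0}}{w_{ij}}\,\Pi(F'). \tag{6}
$$

For fixed $(i,j)$, each map $F\mapsto F'$ is injective, since restoring the parent of $i$ recovers $F$. The probabilities $\Pi(F')$ therefore add up to at most one. Summing (5) over $A_{ij}$ and (6) over $B_{ij}$, and using $K(F)\le n$, we obtain

$$
\Pi(A_{ij})\le\frac{w_{ij}}{w_{i0}},\qquad\Pi(B_{ij})\le n\,\frac{w_{i0}}{w_{ij}}.
$$

Substituting in (4) gives (3). $\square$

This completes the proof of the main theorem.

### 5.2. Keeping the number of trees fixed

*Proof of Lemma 3.5.* Let $F$ have $K_{0,n}$ trees and a wrong partition. Then $F$ is in some $A_{ij}$. Otherwise each of the $K_{0,n}$ oracle clusters would be a union of trees, and hence exactly one tree.

Cut the edge $(i,j)$. There are now $K_{0,n}+1$ roots, so two of them satisfy $s\sim t$. Link $s$ to $t$, and call the result $F''$; it has $K_{0,n}$ trees. Fix one such choice of $(i,j,s,t)$ for each $F$. By (5), (6) and Assumption 1,

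$$
\Pi(F)=\frac{w_{ij}}{w_{i0}}\,\frac{w_{s0}}{w_{st}}\,\Pi(F'')\le\frac{C_2}{C_1}\,\frac{\varepsilon_n}{\gamma_n}\,\Pi(F'').
$$

We can recover $F$ from $F''$ and $(i,j,s)$ by setting the parent of $s$ to $0$ and then the parent of $i$ to $j$. Each $F''$ thus arises at most $n^3$ times, and

$$
\Pi(\mathcal V_n\not\sim\mathcal V_n^0,\ K=K_{0,n})\le\frac{C_2}{C_1}\,n^3\,\frac{\varepsilon_n}{\gamma_n}\,\Pi(K=K_{0,n}).
$$

Divide by $\Pi(K=K_{0,n})$, which is positive because $\gamma_n>0$. The claim follows, since $d_H$ vanishes at the true partition and never exceeds $n$. $\square$

## 6. Discussion

Consistency of the BSF posterior comes down to two local comparisons. A new root must outweigh an edge between clusters, and an edge within a cluster must outweigh a second root. The prior enters only through the ratio of its masses at consecutive values of $K$. For example, if the prior is placed on unordered forests, then $K(F)!$ disappears from (2), and the same proof gives (3) without the factor $n$.

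Several questions remain. First, we have not optimized the powers of $n$ in Theorem 3.3(b). Second, like ZDR, we require every pair in a cluster to have a large kernel value. For elongated clusters it would be more natural to require only a chain of such pairs. Third, when clusters overlap substantially, exact recovery is impossible, and it would be useful to know whether local modifications can still control the fraction of misclassified points.
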